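# A Sharp Lower Bound on the Interpolation Coefficient of a Hessian-Free Algorithm for Balanced Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-free algorithm of Nguyen, Lazar and Butler seeks a least-norm solution of a nonlinear system and depends on a constant coefficient $\alpha\in(0,1)$. We study it for a constraint $x^TCx=1$ that is balanced, meaning that the nonzero eigenvalues of $C$ are $c$ and $-c$. The torque control problem to which it was originally applied is of this type. Although the algorithm converges locally for every $\alpha$, we prove that it reaches a global minimum from almost every initial point if and only if $\alpha\ge 1-1/\sqrt2$. Below this value, asymptotically half of the initial points in a large ball produce a torque of the wrong sign at every iteration. For each $\alpha<1/3$, local convergence also coexists with failure on a set of positive measure for an open set of matrices $C$.

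## I. INTRODUCTION

Finding the point of a nonlinear constraint set that is closest to the origin is a basic task in curve fitting, in the control of electrical machines and in structural reliability. Nguyen, Lazar and Butler [1] proposed an iteration for this task that needs neither multipliers nor Hessians. It interpolates, with a coefficient $\alpha\in(0,1)$, between a generalized Newton step and the least-norm solution of the linearized constraints. They left two questions open: how to guarantee convergence to a global minimum, and how to select $\alpha$ for the fastest convergence.

The iteration is a form of sequential quadratic programming with a scalar Hessian approximation [2], [3]. Bai and Mei [4] obtained its local linear rate, as well as a stationarity bound for small steps and nearly feasible initial points. They also asked how generally it converges to a global minimum. Goyens and Feppon [5] proved convergence to stationary points after adding a line search. The limit $\alpha=0$ is the Hasofer–Lind–Rackwitz–Fiessler iteration, for which cycles and chaos have been observed [6]. These results do not determine which constant coefficients work from arbitrary initial points.

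This paper answers that question for a single balanced constraint $x^TCx=1$. This class contains the torque control problem of [1] for all machine parameters. Put
$$\alpha_*=1-1/\sqrt2=0.29289\ldots$$
Theorem V.5 establishes three regimes.

- For $\alpha<\alpha_*$, a set of initial points of positive asymptotic density never approaches feasibility. The density is computed exactly.
- For $\alpha_*\le\alpha<3/8$, almost every initial point leads to a global minimum, but some exceptions lie outside the obvious invariant subspace.
- For $\alpha\ge3/8$, that subspace contains all exceptions. This last regime is elementary.

Neither transition is visible in the linearization at the minimum. For matrices that need not be balanced, Theorem IV.3 gives a sufficient spectral condition for failure on a set of positive measure.

The obstruction is an infeasible line on which the algorithm is chaotic. That a negative transverse Lyapunov exponent produces a basin of positive measure is an idea of Alexander, Yorke, You and Kan [7], and the change of sign of the exponent is known as a blowout bifurcation [8]. Billings, Curry and Phipps [9] computed such exponents exactly for another family of singular planar maps. Our lower bound follows this approach, with a direct proof because the iteration has a pole on the line.

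Sharpness needs more than the exponent, since every other attractor must be excluded, even when the exponent is zero. Bleher, Lyubich and Roeder [10] proved a full-measure result for a different rational map by a density point argument. We instead construct an explicit density, in the spirit of Rantzer's dual Lyapunov criterion [11], and combine it with a theorem of Kesten [12]. A related exact threshold, for the step size of gradient descent on a bilinear equation, is due to Liang and Montúfar [13].

Sections II and III fix the notation and the problem. Section IV proves the lower bound and Section V proves that it is sharp. Section VI returns to the applications of [1], and Section VII concludes.

## II. NOTATION

The $j$th element of a vector $x$ is $x_{[j]}$, and $\mathcal B(0,r)$ is the open Euclidean ball of radius $r$ about the origin. Lebesgue measure is written $\operatorname{vol}$. A set $\mathcal A\subseteq\mathbb R^n$ has *density* $\sigma$ if
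$$\lim_{r\to\infty}\frac{\operatorname{vol}(\mathcal A\cap\mathcal B(0,r))}{\operatorname{vol}\mathcal B(0,r)}=\sigma .$$
A subscript $+$ marks the value of a quantity after one iteration. Throughout,
$$\delta=1-2\alpha,\qquad a=4\alpha-1 .$$
We use Birkhoff's theorem, the ergodicity of the doubling map and the stable manifold theorem in their standard forms [14].

## III. PROBLEM FORMULATION

Let $C\in\mathbb R^{n\times n}$ be symmetric and indefinite. Both applications in [1] have the following form.

**Problem III.1**
$$\min_x\ x^Tx\qquad\text{subject to}\qquad F(x):=x^TCx-1=0 .$$

With $J_k=\nabla F(x_k)$, a row vector, and $T_k=J_k^T(J_kJ_k^T)^{-1}$, the algorithm of [1] is
$$x_{k+1}=\alpha x_k+(1-\alpha)T_kJ_kx_k-T_kF(x_k).$$
For Problem III.1 it is defined when $Cx\ne0$, and it reads
$$x_+=\alpha x+\mu Cx,\qquad \mu=\frac{1+\delta\,x^TCx}{2\|Cx\|_2^2}. \tag{1}$$
The algorithm is unaffected by scaling $F$, and it commutes with scalings and orthogonal changes of the variable. We may therefore assume that
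$$C=\operatorname{diag}(c_1,\ldots,c_{n-1},-1),\qquad c_1\ge\cdots\ge c_{n-1}\ge c_n=-1,\qquad c_1>0. \tag{2}$$

The global minima are the feasible eigenvectors for $c_1$. If $c_1$ is simple, the Jacobian of (1) at a minimum is diagonal, with entries $0$ and $\alpha+(1-\alpha)c_j/c_1$ for $j\ge2$. The minima are then locally attracting whenever
$$c_1>(1-\alpha)/(1+\alpha). \tag{3}$$

We consider three sets of initial points.

- $\mathcal F_\alpha$ consists of those from which (1) becomes undefined or does not converge to a global minimum.
- $\mathcal E$ is the orthogonal complement of the eigenspace of $c_1$. It is invariant, so $\mathcal E\subseteq\mathcal F_\alpha$.
- $\mathcal S_\alpha$ consists of those with $x_k^TCx_k<0$ for all $k\ge0$. Their orbits satisfy $F(x_k)<-1$, so $\mathcal S_\alpha\subseteq\mathcal F_\alpha$.

In the normalization (2), $C$ is *balanced* if every $c_j$ belongs to $\{1,0,-1\}$. In this case write $x_0=u_0e+v_0e'+x^0$, where $e,e'$ are unit eigenvectors for $1,-1$, $Cx^0=0$ and $u_0,v_0\ge0$. Then $x_k=u_ke+v_ke'+\alpha^kx^0$, and $(u_k,v_k)$ is an orbit of the planar map
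$$\Phi(u,v)=(fu,gv),\qquad f=\alpha+\mu=\frac{u^2+av^2+1}{2(u^2+v^2)},\qquad g=\alpha-\mu=\frac{v^2+au^2-1}{2(u^2+v^2)}. \tag{4}$$
This is (1) for $C=\operatorname{diag}(1,-1)$. Its factors satisfy
$$f+g=2\alpha,\qquad (2f-1)u^2+(1-2g)v^2=1. \tag{5}$$
For $\alpha=1/2$, the map $\Phi$ is the classical Newton iteration for $(u+\mathrm iv)^2=1$.

## IV. LOWER BOUND

This section first describes (1) near the last coordinate axis, and then constructs initial points in $\mathcal S_\alpha$.

### A. The infeasible axis

Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$. On the axis $u=0$, iteration (1) is Newton's method for $v^2+1=0$:
$$v_+=N(v):=\tfrac12(v-1/v),\qquad N(\cot\theta)=\cot2\theta .$$
For $v\neq0$ introduce
$$v=\cot\theta,\qquad z=\frac{u}{1+v^2},\qquad m=\frac uv=\frac{2z}{\sin2\theta},$$
where $\theta$ is defined modulo $\pi$. Define $h(\theta,m)$ by
$$2\mu\cos^2\theta=\frac{\sin^2\theta-\delta\cos^2\theta\,\big(1-\sum_jc_jm_{[j]}^2\big)}{1+\sum_jc_j^2m_{[j]}^2}=\sin^2\theta-\delta\cos^2\theta+h .$$
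The function $h$ is smooth, is $\pi$-periodic in $\theta$, and vanishes to second order at $m=0$. Substitution in (1) gives
$$(v_++\mathrm i)\sin2\theta=e^{2\mathrm i\theta}-h,\qquad z_{+[j]}=z_{[j]}\,\frac{\lambda_{c_j}(\theta)+2c_jh}{|e^{2\mathrm i\theta}-h|^2},$$
where
$$\lambda_c(\theta)=(4\alpha-2c\delta)\cos^2\theta+2c\sin^2\theta .$$
Hence, for small $m$,
$$\theta_+=2\theta+R_0(\theta,m),\qquad z_{+[j]}=z_{[j]}\big(\lambda_{c_j}(\theta)+R_j(\theta,m)\big). \tag{6}$$
The remainders are smooth, with $R_j=O(\|m\|_\infty^2)$ and $\nabla R_j=O(\|m\|_\infty)$ uniformly in $\theta$. The transverse Lyapunov exponent for an eigenvalue $c$ is
$$\Lambda(c)=\frac1\pi\int_0^\pi\log|\lambda_c(\theta)|\,d\theta .$$

**Lemma IV.1** *If $-1<c\le0$, then $\Lambda(c)<0$. If $c>0$, then $\Lambda(c)<0$ if and only if*
$$\sqrt{2c}<(1-\alpha)(1+c)<2. \tag{7}$$
*In particular, $\Lambda(1)<0$ if and only if $\alpha<\alpha_*$.*

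*Proof:* Put $\tau=(1-\alpha)(1+c)$, $Q=c/2$ and $P=1+Q-\tau=\alpha(1+c)-c/2$. Then $\lambda_c=4(P\cos^2\theta+Q\sin^2\theta)$, which is the product of the two factors
$$(\sqrt P\pm\sqrt Q)e^{\mathrm i\theta}+(\sqrt P\mp\sqrt Q)e^{-\mathrm i\theta}.$$
With principal square roots, Jensen's formula gives $\Lambda(c)=2\log|\sqrt P+\sqrt Q|$.

If $-1<c\le0$, then $P>0\ge Q$ and $\Lambda(c)=\log(1-\tau)<0$.

If $c>0$ and $P<0$, then $\tau>1+c/2\ge\sqrt{2c}$ and $\Lambda(c)=\log(\tau-1)$. This is negative exactly when (7) holds.

If $c>0$ and $P\ge0$, then $\sqrt P<1-\sqrt Q$ is equivalent to $c<2$ and $\tau>\sqrt{2c}$. Since $\tau\le1+c/2$, this is again equivalent to (7). ∎

### B. Initial points that never approach feasibility

**Lemma IV.2** *Suppose that $\Lambda(c_j)<0$ for $j=1,\ldots,n-1$. For every $\varepsilon>0$ there is a $\rho_0>0$ with the following property. If $Z:\mathbb R\to\mathbb R^{n-1}$ is bounded by $\rho_0$ and is $\rho_0$-Lipschitz in the maximum norm, then the point with coordinates $(\theta_0,Z(\theta_0))$ belongs to $\mathcal S_\alpha$ for all $\theta_0\in(0,\pi)$ outside a set of measure at most $\varepsilon$.*

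*Proof:* We use the Lyapunov–Perron method. Choose $\eta>0$ and $\beta\in(0,1)$ such that each function $\log(|\lambda_{c_j}|+\eta)$ has mean less than $4\log\beta$. By Birkhoff's theorem and the Borel–Cantelli lemma, there are $M\ge1$ and a compact set $\Gamma\subseteq[0,\pi]$ of measure greater than $\pi-\varepsilon/2$ such that
$$\prod_{i<k}\big(|\lambda_{c_j}(2^i\vartheta)|+\eta\big)\le M\beta^{4k},\qquad |\sin2^{k+1}\vartheta|\ge\beta^k/M \tag{8}$$
for all $\vartheta\in\Gamma$, $k\ge0$ and $j$. Let $\rho>0$ be small and put $\rho_0=\rho/M$. The constants below do not depend on $\rho$, $Z$, $\vartheta$ or $k$.

Let $\mathcal X$ be the set of sequences $(\phi_k,z_k)_{k\ge0}$ with $|\phi_k|\le\rho\beta^k$ and $\|z_k\|_\infty\le\rho\beta^{4k}$. It is complete in the metric
$$d=\sup_k\,2^{-k}\max\big\{|\phi_k-\phi_k'|,\ \beta^{-4k}\|z_k-z_k'\|_\infty\big\}.$$
Given $\vartheta\in\Gamma$, set $\theta_k=2^k\vartheta+\phi_k$ and $m_k=2z_k/\sin2\theta_k$. For small $\rho$ we have $|\sin2\theta_k|\ge\beta^k/(2M)$, and so $m_k=O(\rho\beta^{3k})$. Define a new sequence by
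$$\hat\phi_k=-\sum_{i\ge k}2^{k-i-1}R_0(\theta_i,m_i),\qquad \hat z_{k[j]}=Z_{[j]}(\theta_0)\prod_{i<k}\big(\lambda_{c_j}(\theta_i)+R_j(\theta_i,m_i)\big).$$
Here $\hat\phi_k=O(\rho^2\beta^{6k})$, and the $i$th factor of the product has modulus at most $B_i:=|\lambda_{c_j}(2^i\vartheta)|+\eta$. By (8), the new sequence belongs to $\mathcal X$.

Now take $\vartheta,\vartheta'\in\Gamma$ and two sequences at distance $d$, and put $D=d+|\vartheta-\vartheta'|$. Then
$$|\theta_i-\theta_i'|\le2^iD,\qquad m_i-m_i'=O(2^i\beta^{2i}D).$$
The remainders at step $i$ therefore differ by $O(\rho\beta^{3i}2^iD)$, which gives $\hat\phi_k-\hat\phi_k'=O(\rho2^kD)$. We also have
$$\hat z_k-\hat z_k'=O(\rho\beta^{4k}2^kD). \tag{9}$$
If $2^k|\vartheta-\vartheta'|\ge1$, this follows from the bounds defining $\mathcal X$. Otherwise $\sum_{i<k}|\log(B_i'/B_i)|=O(1)$, so $\prod_{i<k}\max\{B_i,B_i'\}=O(\beta^{4k})$. Since $B_i\ge\eta$ and the $i$th factors differ by $O(2^iD)$, replacing one factor at a time proves (9).

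Thus the new sequences are at distance at most $L\rho D$ for a constant $L$. Assume $L\rho\le1/2$. For each $\vartheta\in\Gamma$ the construction is then a contraction, and its fixed point is $2L\rho$-Lipschitz in $\vartheta$. The fixed point is an orbit of (6) with $z_0=Z(\theta_0)$. Along it,
$$x_k^TCx_k=-v_k^2\Big(1-\sum_jc_jm_{k[j]}^2\Big)<0 .$$

The continuous map $\vartheta\mapsto\theta_0$ moves points by at most $\rho$ and multiplies distances by at least $1-2L\rho$. Its image meets $(0,\pi)$ in measure at least $(1-2L\rho)\operatorname{vol}\Gamma-2\rho$. This exceeds $\pi-\varepsilon$ for small $\rho$. ∎

**Theorem IV.3** *Let $C$ be normalized as in (2). If the eigenvalue $-1$ is simple and every positive eigenvalue satisfies (7), then $\mathcal S_\alpha$ has positive measure. For each $\alpha\in(0,1/3)$ and $n\ge2$, there is a nonempty open set of symmetric matrices for which $\mathcal S_\alpha$ has positive measure and the global minima are locally attracting.*

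*Proof:* The first claim follows from Lemma IV.1, Lemma IV.2 with constant $Z$, and Fubini's theorem.

For the second, put $\bar c=(1-\alpha)/(1+\alpha)\in(1/2,1)$. Then $(1-\alpha)(1+\bar c)=2\bar c$, so $\bar c$ satisfies (7). Take $c_1$ slightly larger than $\bar c$, and take $c_2,\ldots,c_{n-1}\in(-1,0)$. Both (3) and (7) hold, and all these conditions are open. ∎

For the planar map (4), failure is typical far out along every ray of the negative cone.

**Lemma IV.4** *Let $\alpha<\alpha_*$, $C=\operatorname{diag}(1,-1)$ and $0<m_0<1$. The set of $v_0\in(0,r)$ with $(m_0v_0,v_0)\notin\mathcal S_\alpha$ has measure $o(r)$ as $r\to\infty$.*

*Proof:* With $\xi=1/v=\tan\theta$, the map (4) becomes
$$m_+=m\,\frac{m^2+a+\xi^2}{1+am^2-\xi^2},\qquad \xi_+=\frac{2\xi(1+m^2)}{1+am^2-\xi^2}.$$
Since $|a|<1$, we have $|m^2+a|<|1+am^2|$ for complex $|m|<1$. Hence there are a small $\bar\theta>0$, a $\beta\in(0,1)$ and an $L$ such that, on the complex polydisc $|m|\le m_0$, $|\theta|\le\bar\theta$, the map is holomorphic and
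$$|m_+|\le\beta|m|,\qquad \theta_+=2\theta H(\theta,m),\qquad |H(\theta,m)-1|\le L|m|.$$
Here $H(0,m)=(1+m^2)/(1+am^2)$.

Choose $t_0>0$ with $2t_0e^{L/(1-\beta)}\le\bar\theta$. Start from $m_0$ and $\theta_0=2^{-k}t$, where $t$ is complex and $|t|\le2t_0$. By induction, the first $k$ iterates stay in the polydisc, and
$$|m_k|\le\beta^k,\qquad \theta_k=t\prod_{i<k}H(\theta_i,m_i).$$
The $i$th factor is within $L\beta^i$ of $1$. As $k\to\infty$, it converges uniformly in $t$ to its positive value on the real orbit with $\theta=0$. Thus $(\theta_k,m_k)\to(\gamma t,0)$ uniformly, for some $\gamma>0$. By Cauchy's estimates, the derivatives also converge on $[0,t_0]$.

For large $k$, the $k$th image of this real segment is therefore a graph $z=Z(\theta)$ with $d\theta_k/dt\ge\gamma/2$, and $Z$ and $Z'$ tend uniformly to zero. Extend $Z$ by constants and apply Lemma IV.2. The earlier iterates lie in the negative cone because $|m_i|<1$. It follows that the set of $t\in(0,t_0)$ with $x_0\notin\mathcal S_\alpha$ has measure tending to zero.

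Consequently the exceptional $\theta_0\in(0,1/r)$ have measure $o(1/r)$. Since $v_0=\cot\theta_0$, the exceptional $v_0\in(r,2r)$ have measure $o(r)$. Summing over dyadic intervals proves the lemma. ∎

## V. SHARPNESS OF THE BOUND

This section determines the global behavior of (4) for $\alpha\ge\alpha_*$ and then states the main theorem. Let
$$\mathcal K=\{(u,v):0<u<|v|\},$$
and let $S$ be the set of points whose whole forward orbit stays in $\mathcal K$.

### A. Elementary convergence results

**Lemma V.1** *For every $\alpha\in(0,1)$, an orbit of $\Phi$ with $u_0>0$ and $u_0\ge|v_0|$ converges to $(1,0)$.*

*Proof:* For $q=u^2-v^2$ and $s=u^2+v^2$, formula (1) gives
$$q_+=\alpha+\big(\alpha(1-\alpha)+\mu^2\big)q,\qquad s_+=\alpha^2\Big(s-\frac{q^2}s\Big)+\frac{(1+q)^2}{4s}.$$
After one step we have $s\ge q\ge\alpha$. From then on $s_+\le\max\{\alpha^2,1/4\}\,s+1/2+1/(4\alpha)$, so the orbit is bounded.

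If $\alpha\le1/2$, then $\mu$ stays in a compact subset of $(0,\infty)$. Hence $|g|/f$ is bounded by a constant less than one, and $v_k\to0$.

If $\alpha>1/2$, then $\mu>-1/2$, and after one step also $\mu\le1/(2\alpha)<1$. Hence $|fg|=|\alpha^2-\mu^2|\le\max\{\alpha^2,1-\alpha^2\}$, and $v_k^2\le|u_kv_k|\to0$.

In both cases $f>0$. Therefore $u_k\ge\sqrt\alpha$ for $k\ge1$, and $u_{k+1}=\frac12(u_k+1/u_k)+o(1)$. Eventually $u_k\ge1/2$, and then $|u_{k+1}-1|\le\frac12|u_k-1|+o(1)$. ∎

**Lemma V.2** *If $3/8\le\alpha<1$, then $S$ is empty. If $\alpha_*\le\alpha<3/8$, then $S$ is nonempty.*

*Proof:* For $W=(1+u^2+v^2)/u$, the identities (5) give
$$fu\,(W-W_+)=(f-1)^2u^2+(f^2-\delta^2)v^2 .$$
Let $0<u\le|v|$. For $3/8\le\alpha\le1/2$ we have $f>a/2\ge\delta\ge0$, and for $\alpha>1/2$ we have $f>\alpha>|\delta|$. In either case $W_+<W$. An orbit in $S$ would remain in the compact set $\{0<u\le|v|,\ W\le W_0\}$, on which $W-W_+$ has a positive minimum. This is impossible.

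Now let $\alpha_*\le\alpha<3/8$. Then $\lambda_1(\theta)=2(a\cos^2\theta+\sin^2\theta)$ is positive and $\lambda_1(0)=2a<1$. For $p\ge2$, the point $z=0$, $\theta=\pi/(2^p-1)$ is fixed by $\Phi^p$, and its orbit avoids the multiples of $\pi/2$. By (6), its multipliers are $2^p$ and
$$\prod_{i<p}\lambda_1(2^i\theta)=(2a)^pe^{O(1)} .$$
For large $p$ it is a saddle. Its local stable manifold is transverse to the axis and contains points of $S$. ∎

### B. A density that the iteration expands

Assume $\alpha_*\le\alpha\le3/8$. Put $w=u^2/v^2$, and define a measure on $\mathcal K$ by
$$d\nu=\frac{e^{w}}{u(1+v^2)}\,du\,dv=e^w\,d(\log z)\,d\theta. \tag{10}$$
Let $\mathcal K_0$ and $\mathcal K_1$ be the parts of $\mathcal K\cap\Phi^{-1}(\mathcal K)$ on which $v>0$ and $v<0$, respectively.

**Lemma V.3** *Let $\alpha_*\le\alpha\le3/8$. On each of $\mathcal K_0$ and $\mathcal K_1$, the map $\Phi$ is injective, and its Jacobian $\mathcal J$ with respect to $\nu$ satisfies $\mathcal J>2$.*

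*Proof:* Put $b=2\alpha\in(0.58,0.75]$. Since $0<a<1$, formula (4) gives $f>0$ and $g<1/2$. Also $g\ne0$, because the image lies in $\mathcal K$.

The image and the sign of $v$ determine the sign of $g$. By (5), $g$ solves
$$u_+^2\,\frac{2f-1}{f^2}+v_+^2\,\frac{1-2g}{g^2}=1,\qquad f=b-g .$$
The derivative of the left side with respect to $g$ is
$$-2u_+^2(1-f)/f^3-2v_+^2(1-g)/g^3 .$$
It is negative for $0<g<1/2$. It is positive for $g<0$, because then $|g|<f$, while $u_+^2<v_+^2$. Hence $g$ is determined, and so is $(u,v)$.

Differentiating (5) gives $\nabla\mu=-\big((2f-1)u,\,(1-2g)v\big)/(u^2+v^2)$, and therefore
$$\det\nabla\Phi=\frac{g(1-f)u^2+f(1-g)v^2}{u^2+v^2}.$$
Put $A=1-g=f+\delta$ and
$$p_1=\frac{g(1-f)}{fA},\qquad p_2=\frac{2f-1}{2A},\qquad p_3=\frac{2f-1}{A^2},\qquad p_4=\frac{f^2}{g^2}.$$
Using (5) once more, we obtain
$$\frac{\det\nabla\Phi}{f}=A\,\frac{1+wp_1}{1+w},\qquad 1+v^2=2Av^2(1+wp_2),\qquad 1+v_+^2=A^2v^2(1+wp_3).$$
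Since $w_+=wp_4$, it follows that
$$\frac{\mathcal J}2=\frac{(1+wp_1)(1+wp_2)}{(1+w)(1+wp_3)}\,e^{w(p_4-1)}. \tag{11}$$
The factors containing $p_2$ and $p_3$ are positive by the preceding identities. The cases below show that $1+wp_1$ is positive too.

We prove that $\ell:=w^{-1}\log(\mathcal J/2)$ is positive. We use that $0<w<1$, and that $\log(1+t)$ has slope at least one on $(-1,0]$ and at most one on $[0,\infty)$.

*Case 1: $f\le g$.* Here $0.29<g<1/2$, $p_1\ge1$ and $p_3<p_2<0$. Since $8g(1-g)^2\le32/27<1+g$,
$$p_2-p_3=(1-2f)\frac{1+g}{2(1-g)^2}>4g(1-2f).$$
Consequently
$$\ell\ge p_2-p_3+p_4-1>(f/g-4g^2)^2+(4g-1-16g^4).$$
The last bracket is concave in $g$ and nonnegative at $g=0.29$ and at $g=1/2$. Thus $\ell>0$.

*Case 2: $g<f\le1/2$.* Here $g>0$, $0<p_1<1$ and $p_3\le p_2$, so $\ell\ge p_1+p_4-2$. This is positive because
$$p_1p_4=\frac{f(1-f)}{g(1-g)}>1 .$$

*Case 3: $f>1/2$ and $g\ge-f/2$.* Since $g=b-f<1/4$, we have $|g|\le f/2$ and $p_4\ge4$. Also $p_2>0$, and $0<p_3<1$ because $A>f$. If $p_1<0$, then $g<0$, $f<1$ and $A>1$, which gives $p_1\ge-1/4$. Hence $\log(1+wp_1)\ge-w/3$ and
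$$\ell\ge-\tfrac13-1-1+3>0 .$$

*Case 4: $g<-f/2$.* Here $f>2b>1$, $A>1$, $p_1>0$, $0<p_2<1$ and $p_3>0$. In (11), pair $p_2$ with $1$ and $p_1$ with $p_3$. This gives
$$\ell\ge\min\{p_2+p_4-2,\ \ p_1+p_2-p_3+p_4-2\}.$$
From $f=A-1+b<A$ we obtain
$$p_1=1-\frac2A+\frac b{fA}>1-\frac2A+\frac b{A^2},\qquad p_2=1-\frac{3/2-b}A,$$
$$p_3=\frac2A-\frac{3-2b}{A^2},\qquad p_4=\Big(1+\frac b{A-1}\Big)^2>1+\frac{2b}A+\frac{2b+b^2}{A^2}.$$
The first entry of the minimum exceeds $(3b-3/2)/A>0$. The second exceeds
$$1-\frac{11/2-3b}A+\frac{3+b+b^2}{A^2}>1-\frac{3.8}A+\frac{3.9}{A^2}>0 .$$
The four cases are exhaustive. ∎

### C. Convergence from almost every initial point

**Lemma V.4** *If $\alpha_*\le\alpha\le3/8$, then $S$ has Lebesgue measure zero.*

*Proof:* The measure $\nu$ is equivalent to Lebesgue measure on $\mathcal K$, so it suffices to prove that $\nu(S)=0$.

*Step 1: $\sum_kw_k$ is finite almost everywhere on $S$.* Put $w_k=w\circ\Phi^k$ and $I_k=\int_Sw_k\,d\nu$. By (10),
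$$I_0\le e\int_{\mathbb R}\frac{dv}{1+v^2}\int_0^{|v|}\frac{u}{v^2}\,du=\frac{e\pi}2 .$$
We have $\Phi(S)\subseteq S$, and $\Phi$ is at most two-to-one on $S$ by Lemma V.3. A change of variables gives $\int_Sw_{k+1}\mathcal J\,d\nu\le2I_k$, that is,
$$I_{k+1}+\int_S(\mathcal J/2-1)\,w_{k+1}\,d\nu\le I_k .$$
Sum over $k$ and use $\mathcal J>2$. This shows that $\sum_kw_k<\infty$ almost everywhere on $S$. It remains to prove, for each integer $M\ge1$, that the set
$$S_M=\Big\{(u_0,v_0)\in S:\ \sum_kw_k\le M,\ |\log z_0|\le M\Big\}$$
is null.

*Step 2: orbits in $S_M$ follow exceptional orbits of the doubling map.* Take $\theta=\operatorname{arccot}v\in(0,\pi)$, and let $\omega=0$ for $v>0$ and $\omega=1$ for $v<0$. With $t=\sqrt{1+aw}$, formula (4) gives
$$v_+=\frac t{1+w}\,N(tv),\qquad f=\frac{a+v^{-2}+w}{2(1+w)}=\frac{a+v^{-2}}2\,e^{O(w)}.$$
Here and below the constants depend only on $\alpha$. Multiplying a real number $y$ by $e^{O(w)}$ changes both $\operatorname{arccot}y$ and $\log(1+y^2)$ by $O(w)$. Moreover,
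$$\operatorname{arccot}N(v)=2\theta-\pi\omega,\qquad 1+N(v)^2=\frac{(1+v^2)^2}{4v^2}.$$
Hence, uniformly on $\mathcal K_0\cup\mathcal K_1$,
$$\theta_+=2\theta-\pi\omega+O(w),\qquad \log z_+=\log z+\log\lambda_1(\theta)+O(w). \tag{12}$$

For an orbit in $S_M$, define $\vartheta_k=\pi\sum_{i\ge0}2^{-i-1}\omega_{k+i}$, so that $\vartheta_{k+1}=2\vartheta_k-\pi\omega_k$. The differences $\theta_k-\vartheta_k$ are bounded, so (12) implies
$$\theta_k-\vartheta_k=O\Big(\sum_{i\ge0}2^{-i}w_{k+i}\Big),\qquad \sum_k|\theta_k-\vartheta_k|=O(M).$$
The function $\log\lambda_1$ is Lipschitz because $a>0$. Therefore
$$\log z_k=\Sigma_k(\vartheta_0)+O(M),\qquad \Sigma_k(\vartheta):=\sum_{i<k}\log\lambda_1(2^i\vartheta). \tag{13}$$
Since $z_k\le\sqrt{w_k}\to0$, the angle $\vartheta_0$ belongs to
$$\mathcal N=\{\vartheta\in[0,\pi]:\Sigma_k(\vartheta)\to-\infty\}.$$

Kesten's theorem [12] states that the partial sums $X_k$ of a stationary real sequence satisfy $\liminf X_k/k>0$ almost surely on the event $X_k\to+\infty$. Apply it to $X_k=-\Sigma_k$. By Birkhoff's theorem and Lemma IV.1, $\Sigma_k/k\to\Lambda(1)\ge0$ almost everywhere. Thus $\mathcal N$ is null, also at $\alpha=\alpha_*$.

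*Step 3: a null set of angles comes from a null set of points.* Fix $k$ symbols $\omega_0,\ldots,\omega_{k-1}$, and let $S'$ be the set of points of $S_M$ whose orbits begin with them. For these points, $\vartheta_0$ lies in one dyadic interval of length $\pi2^{-k}$, on which $\Sigma_k$ varies by $O(1)$.

By (13), the values of $\log z$ on $\Phi^k(S')$ lie in an interval of length $O(M)$. Hence $\nu(\Phi^k(S'))=O(M)$ by (10). By Lemma V.3, $\Phi^k$ is injective on $S'$ and has Jacobian greater than $2^k$. It follows that
$$\nu(S')=O(M2^{-k}).$$
A closed dyadic interval $I$ meets at most three dyadic intervals of the same length. So the points of $S_M$ with $\vartheta_0\in I$ have $\nu$-measure $O(M\operatorname{vol}I)$. The null set $\mathcal N$ can be covered by dyadic intervals of arbitrarily small total length, and therefore $\nu(S_M)=0$. ∎

**Theorem V.5** *Let $C$ be balanced, and let $\sigma>0$ be the fraction of the unit sphere on which $x^TCx<0$. For every $\alpha\in(0,1)$, iteration (1) converges to a global minimum whenever $x_0^TCx_0>0$. Moreover:*

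*(i) If $0<\alpha<1-1/\sqrt2$, then $\mathcal S_\alpha$ and $\mathcal F_\alpha$ both have density $\sigma$.*

*(ii) If $1-1/\sqrt2\le\alpha<3/8$, then $\mathcal F_\alpha$ has measure zero but is strictly larger than $\mathcal E$.*

*(iii) If $3/8\le\alpha<1$, then $\mathcal F_\alpha=\mathcal E$.*

*Proof:* We use the reduction to (4). The first assertion follows from Lemma V.1, and it gives
$$\mathcal S_\alpha\subseteq\mathcal F_\alpha\subseteq\{x:x^TCx\le0\}.$$
For (i), Lemma IV.4 applies to almost every ray of this cone. Integration in polar coordinates and dominated convergence show that $\mathcal S_\alpha$ has density $\sigma$. The inclusions give the same for $\mathcal F_\alpha$.

Let $\alpha\ge\alpha_*$ and $x_0\notin\mathcal E$. Then $u_0>0$, and $u_k>0$ for all $k$ because $f>0$. By Lemma V.1, $x_0\in\mathcal F_\alpha$ if and only if $(u_0,v_0)\in S$. Polar coordinates in the two eigenspaces show that the map $x_0\mapsto(u_0,v_0)$ pulls null sets back to null sets. Statements (ii) and (iii) now follow from Lemmas V.2 and V.4. ∎

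**Remark V.6** For $C=\operatorname{diag}(1,-1,\ldots,-1)$, Markov's inequality applied to $x_{[1]}^2$ on the unit sphere gives $\sigma\ge1-2/n$. As $\alpha$ decreases through $\alpha_*$, the density of failing initial points thus jumps from zero to at least $1-2/n$. The local convergence factor $|1-2\alpha|$ changes continuously.

## VI. EXAMPLES

This section applies the results to the two problems of [1]. All statements refer to exact arithmetic.

### A. Fitting of ellipses

In this problem the quadratic form of $C$ is congruent to $4y_{[1]}y_{[3]}-y_{[2]}^2$ on $\mathbb R^6$. Hence $C$ has exactly one positive eigenvalue, whose normalized value $c_1$ depends on the data.

For the coefficient $\alpha=0.2$ used in [1], condition (3) is $c_1>2/3$ and condition (7) is $c_1<3/2$. Suppose that the data give $2/3<c_1<3/2$ and a simple smallest eigenvalue. Then the optimal ellipse is locally attracting, but by Theorem IV.3 a set of initial points of positive measure never produces an ellipse. We do not claim that the data set of [1] lies in this range.

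### B. Torque control of synchronous machines

For an externally excited synchronous machine, $x^Tx$ is the copper loss. After division by a nonzero reference torque, and before the normalization (2), the constraint matrix of [1] has the form
$$C=\begin{bmatrix}0&\kappa_1&0\\ \kappa_1&0&\kappa_2\\ 0&\kappa_2&0\end{bmatrix},\qquad \kappa_2\ne0 .$$
Its eigenvalues are $0$ and $\pm(\kappa_1^2+\kappa_2^2)^{1/2}$, so it is balanced for all machine parameters. Changing the sign of $x_{[2]}$ changes the sign of $x^TCx$, and therefore $\sigma=1/2$.

The value $\alpha=0.3$ chosen for this problem in [1] exceeds $\alpha_*$ by less than $0.008$. By Theorem V.5 it yields the minimum copper loss from almost every initial point. The values $0.1$ and $0.2$, used there for ellipses, would not, and neither would $0.29$. For each of them, a set of initial points of density $1/2$ gives a torque of the wrong sign at every iteration, so the residual stopping test of [1] is never met. The initial point tested in [1] satisfies $x_0^TCx_0>0$ and cannot reveal this behavior.

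The Jacobian at a minimum has eigenvalues $0$, $\alpha$ and $2\alpha-1$. Its spectral radius is smallest at $\alpha=1/3$. This locally fastest coefficient lies in regime (ii), so it also gives a global minimum from almost every initial point.

## VII. CONCLUSIONS

For a single balanced quadratic constraint, the algorithm of [1] with a constant coefficient converges to a global minimum from almost every initial point exactly when $\alpha\ge1-1/\sqrt2$. Below this value, the initial points that never approach feasibility have the same density as the whole negative cone. For the torque control problem, this determines how far local convergence can be extended to global convergence.

For unbalanced matrices only a sufficient condition for failure was proved. It shows that local attraction does not imply convergence from almost every point for any $\alpha<1/3$. We have not determined whether the same can happen for $1/3\le\alpha<1/2$.
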